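# Three Regenerated Noise Vectors Are Necessary and Sufficient for Optimal Memory-Free Correlated Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlating the privacy noise across iterations greatly reduces the error of differentially private training, but the most accurate mechanisms keep model-sized noise buffers. Buffers can be avoided by regenerating Gaussian vectors from a seed. The cost is then the number $s$ of vectors generated per step. We determine the optimal error for every $s$. Over $n$ steps and $k$ epochs, it is $\Theta(\sqrt{kn})$ for $s=1$ and $\Theta(k+\sqrt k\,n^{1/4})$ for $s=2$. For every $s\ge3$ it is $\Theta(k+\sqrt k\log n)$, the unrestricted optimum. Moreover, our mechanism Tricor attains error $k+\sqrt k\,(\frac1\pi\ln n+O(1))$ with $s=3$, and neither leading constant can be improved at any cost. Our main tool is pairwise-cancelling noise from decentralized learning, with time steps in place of users. We show that the covariance of the square-root mechanism is a graph Laplacian, and we dominate it by that of a path plus a matching. We also extend the approach to arbitrary learning-rate and weight-decay schedules.

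## 1 Introduction

Training a model with differential privacy (DP) amounts to releasing noisy running sums of clipped gradients. With independent noise, as in DP-SGD (Abadi et al., 2016), the error of these sums after $n$ steps and $k$ epochs is of order $\sqrt{kn}$. Matrix factorization mechanisms let later noise cancel earlier noise (Kairouz et al., 2021; Denisov et al., 2022). They reduce the error to $\Theta(k+\sqrt k\log n)$, which is optimal for this family (Kalinin et al., 2025).

Cancelling past noise requires access to it, and each noise vector is as large as the model. Kalinin et al. (2026a) remove this memory cost by *regenerating* past vectors from a counter-based generator. Their method, DP-$\lambda$CGD, generates two vectors per step and stores none, but its error is $\Theta(k+\sqrt k\,n^{1/4})$. Banded inverse mechanisms attain the optimal order, but with a number of vectors per step that grows with the epoch length. This leaves open how many vectors a memory-free mechanism must generate per step to be as accurate as an unrestricted one.

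**Contributions.** We show that the answer is three. We propose Tricor, which adds to DP-$\lambda$CGD at most one term per step, cancelled exactly at one other step. Its error is at most $k+\sqrt k\,(\frac1\pi\ln n+O(1))$, whereas every factorization has error at least $\max\{k,\frac{\sqrt k}\pi\ln n\}$. For one epoch, Tricor is therefore optimal up to an additive constant.

Conversely, we prove that every mechanism with two vectors per step has error $\Omega(k+\sqrt k\,n^{1/4})$. This holds for arbitrary time-varying coefficients and arbitrary patterns of reuse.

Finally, we consider arbitrary learning-rate and weight-decay schedules. For one epoch, pairwise noise comes within a factor $1+\eta$ of the unrestricted optimum with $O(\eta^{-2})$ vectors per step on average. For any number of epochs, it comes within a factor $6(1+\eta)$.

### 1.1 Related Work

Private running sums were introduced by Dwork et al. (2010) and Chan et al. (2011). For one epoch, the optimal factorization error is $\frac1\pi\ln n+O(1)$ (Matoušek et al., 2020). The square-root mechanism attains it (Fichtenberger et al., 2023), but combines $t+1$ Gaussian vectors at step $t$.

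**Efficient noise generation.** Dvijotham et al. (2024) approach the square-root error with $O(\log^2n)$ buffers, and attain its leading constant with $\widetilde O(\log n)$ buffers. Tree mechanisms already touch $O(1)$ vectors per step on average, but they lose a constant factor. For example, the smooth binary mechanism (Andersson & Pagh, 2023) has error $(\frac12+o(1))\log_2n$, about $2.27$ times the optimum. The constant-time sampler of Pagh & Sejer (2026) is also within a constant factor.

In the memory-free setting, the closest works are DP-$\lambda$CGD and the banded inverse factorizations of Kalinin et al. (2025; 2026b). They reuse only the most recent vectors, whereas we reuse a few vectors at every time scale.

**Pairwise-cancelling noise.** Cancelling masks on the edges of a graph are used in secure aggregation (Bonawitz et al., 2017), and their Gaussian form appears in private averaging (Sabater et al., 2022). Our starting point is the Decor algorithm of Allouah et al. (2024). They combine edge noise with a little independent noise, obtain the covariance "Laplacian plus a multiple of the identity", and read the privacy loss from its inverse. They regard correlation across iterations as a separate subject. We show that their construction, on a suitable weighted graph of time steps, captures it as well.

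Our partition of pairs into cells follows the fast multipole method (Greengard & Rokhlin, 1987). Our result on schedules uses the sparsifiers of Batson et al. (2012), classical facts on M-matrices (Berman & Plemmons, 1994), and a dual description of optimal factorizations similar to that of Denisov et al. (2022).

## 2 Problem Statement

We consider steps $t=0,\dots,n-1$, divided into $k$ epochs of $b$ consecutive steps, so $n=kb$. At step $t$, a vector $x_t\in\mathbb R^d$ is computed from the data and the previous outputs.

We use minimum-separation participation (Choquette-Choo et al., 2023). A set $S$ of steps is *$b$-separated* if its elements are at distance at least $b$ from each other. For any two adjacent datasets, there is such a set $S$ with the following property. Given the same previous outputs, the two values of $x_t$ agree for $t\notin S$ and differ by norm at most $1$ for $t\in S$.

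**Definition 1 (Regeneration cost).** A *mechanism* is a real matrix $B$ with $n$ rows such that $\Sigma=BB^\top$ is invertible. It releases $x_t+\sigma z_t$ at step $t$, where $z_t=\sum_jB_{tj}g_j$ and the $g_j\sim\mathcal N(0,I_d)$ are independent. Its *cost* is the largest number of nonzero entries in a row of $B$.

As in Kalinin et al. (2026a), we treat the $g_j$ as ideal Gaussian vectors that can be recomputed from their index. A mechanism of cost $s$ thus generates at most $s$ vectors per step and carries none between steps.

The *sensitivity* $\Delta$ and the *prefix variances* $V_t$ are
$$\Delta^2=\sup_{S,\,u}\sum_{t,t'\in S}(\Sigma^{-1})_{tt'}\langle u_t,u_{t'}\rangle,\qquad V_t=\mathbf 1_{[0,t]}^\top\Sigma\,\mathbf 1_{[0,t]}.$$
The supremum is over $b$-separated sets $S$ and vectors $u_t$ of norm at most $1$, in any dimension. The noise scale $\sigma$ is set proportionally to $\Delta$, so the standard error measures are
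$$\mathrm{Err}=\Delta\Big(\max_tV_t\Big)^{1/2},\qquad \mathrm{Err}_{\rm avg}=\Delta\Big(\frac1n\sum_tV_t\Big)^{1/2}\le\mathrm{Err}.$$
We denote by $\mathrm{Opt}_s$ the infimum of $\mathrm{Err}$ over mechanisms of cost at most $s$.

**Comparison with factorizations.** Let $A$ be the lower-triangular all-ones matrix. Any factorization $A=LR$, square or not, gives the mechanism $B=A^{-1}L$. Since $BR=I$, we have $\Sigma^{-1}\preceq R^\top R$. Hence $\mathrm{Opt}_\infty$ is at most the error of every factorization mechanism, whatever its time and memory.

## 3 Tricor: Correlated Noise from Three Vectors

Tricor places noise on a path through the time steps and on a weighted matching. The matching does not depend on $n$ or $k$. Let $\ell_0\ge6$ be an absolute constant, fixed in Appendix A, and let $W=16^{\ell_0+1}$ and $\epsilon_\ell=2^{-\ell/5}$.

The *blocks of level $\ell$* are the integer intervals $I_{\ell,p}=[p8^\ell,(p+1)8^\ell)$ for $p\ge0$. A *cell* is a triple $(\ell,p,q)$ with
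$$\ell\ge\ell_0,\qquad p\ge0,\qquad q-p>2^\ell,\qquad\lfloor q/8\rfloor-\lfloor p/8\rfloor\le2^{\ell+1}.$$
It stands for all pairs of steps in $I_{\ell,p}\times I_{\ell,q}$. We represent it by a single edge, from $\mathrm{port}_\ell(p,q)$ to $\mathrm{port}_\ell(q,p)$, of weight $u_{\ell,p,q}=(1+\epsilon_\ell)^3\omega(p,q)$, where
$$\mathrm{port}_\ell(p,q)=\big(p+\tfrac12\big)8^\ell+\big(q-p+\tfrac12\big)2^\ell,\qquad\omega(p,q)=\frac{(\sqrt{p+1}-\sqrt p)(p+q)}{\pi\sqrt q\,(q-p)^2}.$$

Every cell has $q-p<17\cdot2^\ell\le4^\ell/2$, so its two ports lie in $I_{\ell,p}$ and $I_{\ell,q}$ respectively. A port of level $\ell$ is an odd multiple of $2^{\ell-1}$. It therefore determines its level, then its block, and then its partner's block. Thus the edges form a matching, and the edge at step $t$ is found with $O(1)$ scalar and bit operations.

> **Algorithm 1: Tricor**
>
> **Input:** noise scale $\sigma$ and parameter $\mu>0$. Set $\lambda_\pm=\frac12(\sqrt{\mu+4W}\pm\sqrt\mu)$.
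>
> 1. **for** $t=0,\dots,n-1$ **do**
> 2. $\quad z_t\leftarrow\lambda_+g_t-\lambda_-g_{t-1}$
> 3. $\quad$**if** $t$ is the left port of a cell $e$ **then** $z_t\leftarrow z_t+\sqrt{u_e}\,g_e$
> 4. $\quad$**if** $t$ is the right port of a cell $e$ **then** $z_t\leftarrow z_t-\sqrt{u_e}\,g_e$
> 5. $\quad$release $x_t+\sigma z_t$

The vectors $g_{-1},g_0,\dots$ and $g_e$ are independent, and the cost is at most three. Line 2 has the form of DP-$\lambda$CGD noise. Lines 3 and 4 add a term that cancels from the running sum once both ports have passed. Since $\lambda_+\lambda_-=W$ and $(\lambda_+-\lambda_-)^2=\mu$, every $f\in\mathbb R^n$, extended by zero, satisfies
$$f^\top\Sigma f=\mu\|f\|^2+W\sum_{t\ge-1}(f_{t+1}-f_t)^2+\sum_{e=\{a,a'\}}u_e(f_a-f_{a'})^2.\tag{1}$$

## 4 Privacy Analysis

Let $c_m=4^{-m}\binom{2m}m$ and $r_m=c_m-c_{m-1}$, with $c_m=0$ for $m<0$. These are the Taylor coefficients of $(1-x)^{-1/2}$ and $(1-x)^{1/2}$. The square-root mechanism is $B^\star=(r_{i-j})_{i,j}$, and we denote its covariance by $\Sigma^\star$. Throughout, $O(\cdot)$ hides absolute constants.

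**Theorem 1.** *The covariance of Tricor satisfies $\Sigma\succeq\Sigma^\star+\mu I$, and*
$$\Delta^2\le k\Big(\frac{\ln b}\pi+\frac1{b\mu}+O(1)\Big).$$
*Tricor satisfies $(\alpha,\alpha\Delta^2/2\sigma^2)$-Rényi DP for all $\alpha>1$, with adaptively chosen inputs.*

In distribution, Tricor's noise is thus the square-root noise plus further independent noise. The proof rests on the fact that $\Sigma^\star$ comes from the Laplacian of a complete graph on the time steps, with explicit positive weights. The term $\mu I$ plays the same role as the uncorrelated noise in Decor. It protects slowly varying directions, in which pairwise noise is weak.

## 5 Utility Analysis

### 5.1 Variance Analysis

By (1), the pairwise terms contribute to $V_t$ through the weight of a cut. Our graph preserves the prefix cuts of the complete graph up to an additive constant.

**Theorem 2.** *For every step $t$, Tricor satisfies $V_t\le\frac1\pi\ln(t+1)+\mu(t+1)+O(1)$.*

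### 5.2 Privacy-utility Trade-off

With $\mu=\sqrt k/n$, Theorems 1 and 2 bound both $\Delta^2/k$ and $\max_tV_t$ by $\frac1\pi\ln n+\sqrt k+O(1)$. This proves our main upper bound.

**Corollary 3.** *Tricor with $\mu=\sqrt k/n$ has*
$$\mathrm{Err}\le k+\sqrt k\Big(\frac{\ln n}\pi+O(1)\Big).$$

The additive constant in our proof is very large, so Corollary 3 is an asymptotic statement. If only the order of the error matters, a simple relative of the binary tree mechanism gives small constants.

**Proposition 4.** *There is a mechanism of cost at most three with $\mathrm{Err}\le k+\sqrt k\,\lfloor\log_2b\rfloor$.*

**Tightness.** The next result shows that the third vector is needed, and that further vectors gain little.

**Theorem 5.**

1. *Every mechanism has $\mathrm{Err}\ge k$ and $\mathrm{Err}_{\rm avg}\ge\max\{k/\sqrt3,\ \frac{\sqrt k}\pi\ln(2n+1)\}$.*
2. *Every mechanism of cost one has $\mathrm{Err}_{\rm avg}\ge\frac23\sqrt{kn}$.*
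3. *Every mechanism of cost at most two has $\mathrm{Err}_{\rm avg}\ge\frac1{28}\sqrt k\,n^{1/4}$.*

Part 1 follows known arguments (Matoušek et al., 2020; Kalinin et al., 2025), and part 2 is elementary. Part 3 is the new lower bound. DP-SGD has error $\sqrt{kn}$, and Kalinin et al. (2026a) prove that DP-$\lambda$CGD with the best $\lambda$ has $\mathrm{Err}=\Theta(k+\sqrt k\,n^{1/4})$. We obtain the following classification, valid for both error measures.

| Cost $s$ | Optimal error | Attained by |
|---|---|---|
| $1$ | $\Theta(\sqrt{kn})$ | DP-SGD |
| $2$ | $\Theta(k+\sqrt k\,n^{1/4})$ | DP-$\lambda$CGD |
| $3,4,\dots,\infty$ | $\Theta(k+\sqrt k\log n)$ | Corollary 3, Proposition 4 |

For one epoch, $\mathrm{Opt}_3\le\mathrm{Opt}_\infty+O(1)$. As $n\to\infty$, the ratio $\mathrm{Opt}_3/\mathrm{Opt}_\infty$ tends to $1$ whenever $k=o(\log^2n)$ or $k=\omega(\log^2n)$. In the remaining regime, our bounds give a ratio of at most $2+o(1)$.

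### 5.3 General Schedules

With learning rates $\gamma_t>0$ and weight-decay factors $\beta_t\in(0,1]$, the running sum is replaced by $\theta_t=\beta_t\theta_{t-1}+\gamma_tx_t$, where $\theta_{-1}=0$. Write $\theta_t=\sum_ia_{ti}x_i$, and define $\mathrm{Err}$ and $\mathrm{Opt}_\infty$ with $V_t=a_t^\top\Sigma a_t$.

**Theorem 6.** *For every schedule, every $n=kb$ and every $\eta\in(0,1]$, there is a mechanism that uses each Gaussian vector at most twice, generates at most $2\lceil16/\eta^2\rceil n$ vectors over the whole run, and satisfies*
$$\mathrm{Err}\le(1+\eta)\,\mathrm{Opt}_\infty\ \text{ if }k=1,\qquad\mathrm{Err}\le6(1+\eta)\,\mathrm{Opt}_\infty\ \text{ for all }k.$$
*It satisfies $(\alpha,\alpha\Delta^2/2\sigma^2)$-Rényi DP for all $\alpha>1$, with adaptively chosen inputs.*

Here the cost is amortized, and the mechanism needs a precomputed table of $O(n/\eta^2)$ scalars. It still stores no $d$-dimensional noise vector.

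## 6 Conclusion

Pairwise-cancelling noise on a graph of time steps recovers the accuracy of dense matrix mechanisms without their memory. Three regenerated vectors per step suffice, and two do not. Our results concern linear Gaussian mechanisms without amplification by sampling, and we report no experiments. Finding degree-three graphs with a small additive constant is the natural next step toward practical use.

# Appendix

Appendix A proves Theorem 1. Appendix B proves Theorem 2 and Proposition 4. Appendices C and D prove Theorems 5 and 6.

## A Privacy Analysis

### A.1 Notation

For positive definite $M$, we repeatedly use
$$x^\top M^{-1}x=\sup_f\big(2x^\top f-f^\top Mf\big).\tag{2}$$
We also use the standard facts
$$r_m=-\frac{c_m}{2m-1},\qquad\frac1{4m+1}\le c_m^2\le\frac1{m+1},\qquad\sum_{i<m}c_i=2mc_m\qquad(m\ge0),$$
and $c_m=(1+O(1/m))/\sqrt{\pi m}$ for $m\ge1$. In particular, $\sum_{i<m}c_i^2=\frac1\pi\ln m+O(1)$.

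Let $\mathcal M$ be the convex cone of symmetric positive definite matrices with nonpositive off-diagonal entries. For integers $0\le i<j$, define
$$w_{ij}=\frac{c_ic_j(2i+2j+1)}{4(j-i)^2-1}.$$
For a finitely supported sequence $f$, the *energy* of a set of pairs is the sum of $w_{ij}(f_i-f_j)^2$ over that set.

A pair $i<j$ is *$\ell$-far* if $\lfloor j/8^\ell\rfloor-\lfloor i/8^\ell\rfloor>2^\ell$. An $(\ell+1)$-far pair is also $\ell$-far. We call a pair *short* if it is not $\ell_0$-far, in which case $j-i<2\cdot16^{\ell_0}$. Every other pair lies in exactly one cell, whose level is the largest $\ell$ for which the pair is $\ell$-far. Pairs of level $\ell$ satisfy $16^\ell<j-i<17\cdot16^\ell$.

### A.2 Proof Overview

The proof uses four lemmas, which we prove in Section A.4. The first collects the properties of $\mathcal M$.

**Lemma 7 (Pairwise covariances).** *Let $\Sigma\in\mathcal M$. Its Schur complements and its square root belong to $\mathcal M$. Its inverse is entrywise nonnegative, so $\Delta^2=\max_S\mathbf 1_S^\top\Sigma^{-1}\mathbf 1_S$. Any mechanism with covariance $\Sigma$ satisfies $(\alpha,\alpha\Delta^2/2\sigma^2)$-Rényi DP with adaptive inputs.*

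The second identifies the square-root noise as pairwise-cancelling noise.

**Lemma 8 (Laplacian representation).** *For every $f\in\mathbb R^n$, extended by zero,*
$$f^\top\Sigma^\star f=\sum_{0\le i<j<\infty}w_{ij}(f_i-f_j)^2.$$

The last two show that little is lost by moving all the pairs of a cell to its ports.

**Lemma 9 (Weights).**

- *(a) For every $t$, the pairs $i\le t<j$ with $j-i=\delta$ have total weight at most $4/\delta$. The level-$\ell$ pairs $i\le t<j$ have total weight at most $12$.*
- *(b) The level-$\ell$ pairs with an endpoint in a given level-$\ell$ block have total weight at most $16\cdot2^{-\ell/2}$.*
- *(c) The pairs of a cell $e=(\ell,p,q)$ have total weight $w(e)=(1+O(2^{-\ell}))\,\omega(p,q)$.*

**Lemma 10 (Oscillation).** *Let $I$ be a level-$\ell$ block, $E_I$ the energy of the pairs inside $I$, and $\mathrm{osc}_I=\max_If-\min_If$. Then $\mathrm{osc}_I^2\le48\ell E_I$.*

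### A.3 Main Proof

*Proof of Theorem 1.* Let $\kappa_\ell=6144\,\ell\,2^{-3\ell/10}$. We fix $\ell_0\ge6$ large enough that, for all $m\ge\ell_0$ and all cells $e$ of level $m$,
$$\sum_{\ell\ge m}\kappa_\ell\le\epsilon_m,\qquad(1+\epsilon_m)^2w(e)\le u_e\le(1+\epsilon_m)^4w(e).\tag{3}$$
The first condition can be met because $3/10>1/5$, and the second because of Lemma 9(c).

**Domination.** Fix $f\in\mathbb R^n$. Let $E_{\rm sh}$ and $E_\ell$ be the energies of the short pairs and the level-$\ell$ pairs. By Lemma 8, they have finite sum $f^\top\Sigma^\star f$. Let $M_\ell$ be the contribution of the level-$\ell$ edges to the last sum in (1).

Consider a pair $(i,j)$ in a level-$\ell$ cell with blocks $I,J$ and ports $a,a'$. Young's inequality and $\epsilon_\ell\le1$ give
$$(f_i-f_j)^2\le(1+\epsilon_\ell)(f_a-f_{a'})^2+\frac4{\epsilon_\ell}\big(\mathrm{osc}_I^2+\mathrm{osc}_J^2\big).$$
We multiply by $(1+\epsilon_\ell)w_{ij}$ and sum over the level-$\ell$ pairs. By (3), Lemma 9(b) and Lemma 10,
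$$(1+\epsilon_\ell)E_\ell\le M_\ell+\frac8{\epsilon_\ell}\cdot16\cdot2^{-\ell/2}\cdot48\ell\sum_IE_I\le M_\ell+\kappa_\ell\Big(E_{\rm sh}+\sum_{m<\ell}E_m\Big).$$
The last step holds because a pair inside a level-$\ell$ block is either short or of level below $\ell$.

We now sum over $\ell\ge\ell_0$. By (3), the total coefficient of $E_m$ on the right is at most $\epsilon_m$, and that of $E_{\rm sh}$ is at most $1$. Hence $\sum_\ell E_\ell\le\sum_\ell M_\ell+E_{\rm sh}$, and
$$f^\top\Sigma^\star f\le\sum_\ell M_\ell+2E_{\rm sh}.$$

For a short pair of length $\delta$, we have $(f_i-f_j)^2\le\delta\sum_{i\le t<j}(f_{t+1}-f_t)^2$. There are fewer than $2\cdot16^{\ell_0}$ such lengths, so Lemma 9(a) gives $2E_{\rm sh}\le W\sum_t(f_{t+1}-f_t)^2$. Comparing with (1) proves $\Sigma\succeq\Sigma^\star+\mu I$.

**Sensitivity.** By (1), $\Sigma\in\mathcal M$. Lemma 7 gives the privacy claim, and it remains to bound $\mathbf 1_S^\top\Sigma^{-1}\mathbf 1_S$ for a $b$-separated set $S$. Note that $|S|\le k$.

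Let $\nu$ be the restriction of $\frac1b\sum_{t\in S}\mathbf 1_{[t,t+b)}$ to the $n$ steps. These windows are disjoint, so $\|\nu\|^2\le k/b$. We split $\mathbf 1_S=(\mathbf 1_S-\nu)+\nu$ in (2) and use the domination to get
$$\mathbf 1_S^\top\Sigma^{-1}\mathbf 1_S\le\big\|(B^\star)^{-1}(\mathbf 1_S-\nu)\big\|^2+\frac k{b\mu}.$$
Since $(B^\star)^{-1}=(c_{i-j})$, the vector inside the norm is a truncation of the sum, over $t\in S$, of the shifts by $t$ of the sequence
$$y_m=c_m-\frac1b\sum_{i=0}^{b-1}c_{m-i}.$$

The average on the right lies in $[0,2/\sqrt b]$, so $y_m^2\le c_m^2+4/b$. For $m\ge2b$, we also have $|y_m|\le c_{m-b}-c_m=O(bm^{-3/2})$. Using the first bound for $m<2b$ and the second for $m\ge2b$ yields, for all $j\ge1$,
$$\|y\|_2^2\le\frac{\ln b}\pi+O(1),\qquad\|y\|_1=O(\sqrt b),\qquad\sup_{m\ge jb}|y_m|=O(b^{-1/2}j^{-3/2}).$$
Two shifts at distance at least $jb$ thus have inner product $O(j^{-3/2})$, which is summable in $j$. The squared norm of the sum of the shifts is therefore at most $k(\frac1\pi\ln b+O(1))$. ∎

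### A.4 Proof of Lemmas

*Proof of Lemma 7.* Eliminating an index $l$ subtracts $\Sigma_{il}\Sigma_{lj}/\Sigma_{ll}\ge0$ from entry $(i,j)$, so Schur complements stay in $\mathcal M$.

Write $\Sigma=\lambda(I-N)$, where $\lambda$ is the largest eigenvalue of $\Sigma$. Then $N$ is entrywise nonnegative, with spectrum in $[0,1)$. Since $r_m<0$ for $m\ge1$, the matrix $\Sigma^{1/2}=\sqrt\lambda\sum_mr_mN^m$ lies in $\mathcal M$.

Let $\Sigma=FF^\top$ be the Cholesky factorization. The columns of $F$ are positive multiples of the first columns of successive Schur complements, so $F$ is nonpositive off the diagonal. Forward substitution shows that $C=F^{-1}$ is entrywise nonnegative, and hence so is $\Sigma^{-1}=C^\top C$.

The law of the transcript depends on the noise only through its joint law, so we may take $z=Fg$. As $C$ is lower triangular and invertible, the outputs up to step $t$ are in bijection with the entries of $Cx+\sigma g$ up to step $t$. Given the past, entry $t$ is a Gaussian mechanism with sensitivity at most $(C\mathbf 1_S)_t$. Its Rényi divergence of order $\alpha$ is at most $\alpha(C\mathbf 1_S)_t^2/2\sigma^2$. These bounds add under adaptive composition (Mironov, 2017), and $\|C\mathbf 1_S\|^2\le\Delta^2$. ∎

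*Proof of Lemma 8.* Extend $\Sigma^\star_{ij}=\sum_{l=0}^{\min(i,j)}r_{i-l}r_{j-l}$ to all $i,j\ge0$. We claim that it equals
$$K_{ij}=\frac{c_ic_j(2i+2j+1)}{1-4(i-j)^2}.$$
Both are symmetric, and $K_{0j}=-c_j/(2j-1)=r_j=\Sigma^\star_{0j}$. For $i,j\ge1$, the relation $c_{i-1}=\frac{2i}{2i-1}c_i$ gives
$$K_{ij}-K_{i-1,j-1}=c_ic_j\,\frac{(2i+2j+1)(2i-1)(2j-1)-4ij(2i+2j-3)}{(2i-1)(2j-1)\,(1-4(i-j)^2)}.$$
The numerator expands to $1-4(i-j)^2$. The difference is thus $r_ir_j=\Sigma^\star_{ij}-\Sigma^\star_{i-1,j-1}$, and the claim follows by induction.

In particular, $\Sigma^\star_{ij}=-w_{ij}$ for $i<j$. The series $\sum_mr_m$ converges absolutely to $0$, so each row of the infinite matrix sums to zero. The matrix is therefore the Laplacian with weights $w_{ij}$. ∎

*Proof of Lemma 9.* For $j=i+\delta$, the upper bound on $c_m$ gives
$$w_{ij}\le\frac4{3\delta^2}\sqrt{\frac{j+1}{i+1}}\le\frac4{3\delta^2}\Big(1+\sqrt{\frac\delta{i+1}}\Big).$$
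If $i$ ranges over at most $h\le\delta$ nonnegative integers, then $\sum_i(i+1)^{-1/2}\le2\sqrt h$, and so
$$\sum_iw_{i,i+\delta}\le4\sqrt h\,\delta^{-3/2}.\tag{4}$$

For (a), take $h=\delta$ in (4). Summing over $16^\ell<\delta<17\cdot16^\ell$ gives at most $4\ln17<12$.

For (b), apply (4) with $h=8^\ell$, once for each endpoint. The total is at most $8\sqrt{8^\ell}\sum_{\delta>16^\ell}\delta^{-3/2}\le16\cdot2^{-\ell/2}$.

For (c), let $h=8^\ell$ and recall that $q\ge q-p>2^\ell$. Uniformly over the cell, and up to factors $1+O(2^{-\ell})$, the quantity $c_j$ equals $(\pi qh)^{-1/2}$ and
$$\frac{2i+2j+1}{4(j-i)^2-1}\quad\text{equals}\quad\frac{p+q}{2h(q-p)^2}.$$
Moreover,
$$\sum_{i\in I_{\ell,p}}c_i=(1+O(1/h))\,2\sqrt{h/\pi}\,(\sqrt{p+1}-\sqrt p).$$
For $p\ge1$ this follows from the asymptotics of $c_i$, and for $p=0$ from $\sum_{i<h}c_i=2hc_h$. Multiplying these expressions, with a factor $h$ for the choice of $j$, gives $\omega(p,q)$. ∎

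*Proof of Lemma 10.* We have $2i+2j+1\ge\sqrt{(4i+1)(4j+1)}\ge1/(c_ic_j)$, so $w_{ij}\ge1/(4(j-i)^2)$.

Fix $t\in I$, and let $\{t\}=J_0\subset\dots\subset J_{3\ell}=I$ be the dyadic intervals containing it. Put $J_m'=J_{m+1}\setminus J_m$, and let $\bar f_J$ be the mean of $f$ on $J$. By Jensen's inequality,
$$(\bar f_{J_m}-\bar f_{J_{m+1}})^2=\tfrac14(\bar f_{J_m}-\bar f_{J_m'})^2\le4^{-m-1}\sum_{i\in J_m,\,j\in J_m'}(f_i-f_j)^2.$$
These pairs have weight at least $4^{-m-2}$, so the right side is at most four times their energy. The sets of pairs are disjoint for distinct $m$. Cauchy–Schwarz then gives $(f_t-\bar f_I)^2\le12\ell E_I$, and the lemma follows. ∎

## B Utility Analysis

*Proof of Theorem 2.* Apply (1) to $f=\mathbf 1_{[0,t]}$. The first two terms sum to $\mu(t+1)+2W$.

Let $\chi_\ell$ be the weight of the level-$\ell$ pairs $i\le t<j$. By Lemma 8,
$$\sum_\ell\chi_\ell\le\|(B^\star)^\top f\|^2=\sum_{m\le t}c_m^2=\frac{\ln(t+1)}\pi+O(1).$$
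Suppose the edge of a cell crosses the cut after $t$. Then either all pairs of the cell cross it, or one of the cell's two blocks contains $t$. By (3) and Lemma 9(b), the crossing edges of level $\ell$ have total weight at most
$$(1+\epsilon_\ell)^4\big(\chi_\ell+16\cdot2^{-\ell/2}\big)\le\chi_\ell+O(\epsilon_\ell),$$
where we used $\chi_\ell\le12$. The $\epsilon_\ell$ are summable, which completes the proof. ∎

*Proof of Proposition 4.* On the steps of each epoch, build a binary search tree of height $H=\lfloor\log_2b\rfloor$. Give each tree edge a standard Gaussian vector, added at one endpoint and subtracted at the other. Give each root an independent vector of variance $k^{-1/2}$. The cost is at most three, $\Sigma\in\mathcal M$, and
$$f^\top\Sigma f=\sum_{\text{edges }\{i,j\}}(f_i-f_j)^2+k^{-1/2}\sum_{\text{roots }i}f_i^2.$$

A prefix cut is crossed by at most one edge of each depth, so $V_t\le H+\sqrt k$. Cauchy–Schwarz along the path from $t$ to its root gives $f_t^2\le(H+\sqrt k)f^\top\Sigma f$, which means $(\Sigma^{-1})_{tt}\le H+\sqrt k$.

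The matrix $\Sigma$ is block diagonal along epochs, and a $b$-separated set meets each epoch at most once. Hence $\Delta^2\le k(H+\sqrt k)$ and $\mathrm{Err}\le\sqrt k\,(H+\sqrt k)$. ∎

## C Lower Bounds

Let $\bar V=\frac1n\sum_tV_t$. In the definition of $\Delta$, take orthonormal vectors $u_t$ and average over the $b$ residue classes $S$ modulo $b$. This gives
$$\Delta^2\ge\frac kn\operatorname{tr}\Sigma^{-1}.\tag{5}$$

*Proof of Theorem 5, parts 1 and 2.* For $S=\{0,b,\dots,(k-1)b\}$, Cauchy–Schwarz gives $\Delta^2V_t\ge|S\cap[0,t]|^2$. Hence $\mathrm{Err}\ge k$ and $\mathrm{Err}_{\rm avg}^2\ge\frac1k\sum_{j\le k}j^2\ge k^2/3$.

The singular values of $A$ are $\big(2\sin\frac{(2j-1)\pi}{4n+2}\big)^{-1}$ for $1\le j\le n$ (see Matoušek et al., 2020). Their sum $\|A\|_*$ is at most $\|A\Sigma^{1/2}\|_F\|\Sigma^{-1/2}\|_F$. With (5), we get
$$\mathrm{Err}_{\rm avg}\ge\frac{\sqrt k}n\|A\|_*\ge\frac{2\sqrt k}\pi\sum_{j=1}^n\frac1{2j-1}\ge\frac{\sqrt k}\pi\ln(2n+1).$$

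At cost one, invertibility forces the rows of $B$ to use distinct columns, so $\Sigma$ is diagonal. Then $\bar V=\frac1n\sum_t(n-t)\Sigma_{tt}$. By (5) and Cauchy–Schwarz, $\mathrm{Err}_{\rm avg}\ge\frac{\sqrt k}n\sum_{j\le n}\sqrt j\ge\frac23\sqrt{kn}$. ∎

*Proof of Theorem 5, part 3.* We view the Gaussian vectors as vertices and the steps as edges. A small prefix variance forces this graph to consist essentially of a few long chains, and long chains leak information.

**Normalization.** Scale $B$ so that $\operatorname{tr}\Sigma^{-1}=n/4$. Call a row $B_t$ *good* if $(\Sigma^{-1})_{tt}\le1$. Since $\psi_t^2\le(\Sigma^{-1})_{tt}\,\psi^\top\Sigma\psi$, we have
$$\Big\|\sum_t\psi_tB_t\Big\|^2\ge1\quad\text{whenever }|\psi_t|\ge1\text{ for some good row }t.\tag{6}$$

By averaging, some prefix of at least $n/2$ rows has a sum $y$ with $Y:=\|y\|^2\le2\bar V$. From now on we keep only these rows. At least $n/4$ of them are good, and (6) gives $Y\ge1$. Each row is a difference of consecutive prefix sums, so $\sum_t\|B_t\|^2\le4n\bar V$.

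**The core.** Form a multigraph on the columns of $B$. A row with two nonzero entries is an edge, and a row with one is a loop. The rows are linearly independent, so each component has at most as many edges as vertices.

Discard the components with no good edge. Applying (6) to the sum of the rows in each remaining component shows that at most $Y$ components remain. Next, repeatedly delete a vertex of degree one whose edge is not good, together with that edge. We call the result the *core*. It contains every good edge, has no isolated vertex, and has at most as many edges as vertices.

The deleted edges form trees hanging from core vertices. For a core vertex $v$, let $\rho_v$ be the sum of the rows hanging from $v$. Let $y^v$ be the restriction of $y$ to $v$ and its hanging vertices. The $y^v$ have disjoint supports, and $y^v=\rho_v+\big(\sum_{t\in\text{core}}B_{tv}\big)e_v$. For any values $\psi_t$ on core edges and $\phi_v$ on core vertices, we therefore have
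$$\sum_t\psi_tB_t+\sum_v\phi_v\rho_v=\sum_v\phi_vy^v+\sum_v\Big(\sum_t(\psi_t-\phi_v)B_{tv}\Big)e_v,\tag{7}$$
where $t$ and $v$ range over the core. The left side is a combination of rows, so (6) applies to it.

**The core has few leaves.** Let $u\ne v$ be leaves in the same component of the core. Their edges are good. On a simple path from $u$ to $v$, choose nonzero values $\psi_t$ whose contributions cancel at every interior vertex. Scale them so that the larger of the two end-edge values has modulus $1$. Let $\phi_u$ and $\phi_v$ be the values on the respective end edges, and set all other values to zero.

Then (7) equals $\phi_uy^u+\phi_vy^v$, and (6) gives $\|y^u\|^2+\|y^v\|^2\ge1$. In each component, all leaves but at most one thus have $\|y^v\|^2\ge\frac12$. The core has at most $3Y$ leaves.

Since $\sum_v(\deg v-2)\le0$, the vertices of degree at least three have total degree at most $9Y$. The core edges therefore split into at most $7Y$ *chains*, meaning trails whose interior vertices have degree two. At most $6Y$ of them join vertices of degree other than two, and at most $Y$ are cycle components.

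**Long chains leak.** Let $L=\lceil128\bar V\rceil$, which is at most $130\bar V$ because $\bar V\ge\frac12$. Cut each chain into consecutive segments with exactly $2L$ good edges, leaving fewer than $2L$ good edges unused per chain. Let $N$ be the number of segments.

Consider a segment with vertices $v_0,\dots,v_m$ and edges $t_1,\dots,t_m$. Let $\phi$ start at $0$, rise by $1/L$ across each of the first $L$ good edges, and fall by $1/L$ across each of the other $L$. It stays constant across the remaining edges. Set $\psi_{t_i}=\phi_{v_i}$, and set all values outside the segment to zero.

The $L$-th good edge has $\psi=1$. The last sum in (7) equals $\sum_i(\phi_{v_i}-\phi_{v_{i-1}})B_{t_iv_{i-1}}e_{v_{i-1}}$, and $v_0,\dots,v_{m-1}$ are distinct. Hence (6) gives
$$1\le2\sum_{0<i<m}\|y^{v_i}\|^2+\frac2{L^2}\sum_{i=1}^m\|B_{t_i}\|^2.$$

Distinct segments have disjoint edges and disjoint interiors, so $N\le2Y+8n\bar V/L^2$. Counting the good edges, we obtain
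$$\frac n4\le2L(N+7Y)\le36L\bar V+\frac{16n\bar V}L\le4680\,\bar V^2+\frac n8.$$
Thus $\bar V\ge\sqrt n/194$. By (5), $\mathrm{Err}_{\rm avg}^2\ge k\bar V/4\ge k\sqrt n/776$, which proves the claim. ∎

## D General Schedules

We use the following result.

**Lemma 11 (Batson et al., 2012).** *Let $\Sigma=\sum_ev_ev_e^\top$ be an $n\times n$ positive definite matrix, and let $D>1$ be an integer. There are weights $s_e\ge0$, at most $Dn$ of them nonzero, such that*
$$\Sigma\preceq\sum_es_ev_ev_e^\top\preceq\Big(\frac{\sqrt D+1}{\sqrt D-1}\Big)^2\Sigma.$$

*Proof of Theorem 6.* In this proof, $A$ is the matrix with rows $a_t$. Let $\mathcal B$ be the cone of positive definite matrices that are block diagonal along epochs. Define
$$V(\Sigma)=\max_ta_t^\top\Sigma a_t,\qquad R(\Sigma)=\sum_{j=1}^k\ \max_{t\in\text{epoch }j}(\Sigma^{-1})_{tt}.$$
On $\mathcal B$ we have $\Delta^2\le R$. For $k=1$, we have $\inf_{\mathcal B}\sqrt{VR}=\mathrm{Opt}_\infty$.

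**Independent epochs.** We first show that $\inf_{\mathcal B}\sqrt{VR}\le\sqrt{30}\,\mathrm{Opt}_\infty$ for all $k$. Take any covariance $\Sigma$, scaled so that $\Delta=1$. Write $X=\Sigma^{-1}$ and $V=V(\Sigma)$, and let $X_j$ be the block of $X$ on epoch $j$. Any choice of one step from each even epoch is $b$-separated, and likewise for the odd epochs. Hence $R(\Sigma)\le2$.

Let $v_j$ be the restriction to epoch $j$ of the row of $A$ that ends this epoch. Scale it to have largest entry $1$, attained at a step $t_j$. Write
$$a_t=a_t'+\sum_j\zeta_jv_j,$$
where $a_t'$ is supported on the epoch of $t$ and $j$ ranges over earlier epochs. The sum is a multiple, by a factor in $[0,1]$, of the row ending the previous epoch. Its $\Sigma$-norm is thus at most $\sqrt V$, and that of $a_t'$ is at most $2\sqrt V$.

For a $b$-separated set $T$, semidefinite duality gives
$$\min\Big\{\sum_t\tau_t:\operatorname{diag}(\tau)\succeq X_{TT}\Big\}=\max\big\{\operatorname{tr}(X_{TT}Z):Z\succeq0,\ Z_{tt}=1\big\}\le\Delta^2=1.$$
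Apply this separately to the steps $t_j$ with $j$ even and with $j$ odd. For $T=\{t_1,\dots,t_k\}$, we obtain $X_{TT}\preceq2\operatorname{diag}(\tau)$ with $\tau_j>0$ and $\sum_j\tau_j\le2$. Now apply (2) with $M=X$ to the vector $\sum_j\zeta_jv_j$, restricting $f$ to be supported on $T$. This gives $\sum_j\zeta_j^2/(2\tau_j)\le V$.

Let $\Sigma'\in\mathcal B$ have inverse blocks $X_j+2\tau_jv_jv_j^\top$. Then $R(\Sigma')\le2+4=6$. Splitting the supremum in (2) into the part for $a_t'$ and the parts for the $v_j$ gives
$$a_t^\top\Sigma'a_t\le4V+\sum_j\frac{\zeta_j^2}{2\tau_j}\le5V.$$
This proves the claim.

**Pairwise noise is optimal in $\mathcal B$.** We next show that $\inf_{\mathcal B\cap\mathcal M}\sqrt{VR}=\inf_{\mathcal B}\sqrt{VR}$. By scaling, it suffices to prove the same identity for $V+R$. We have
$$V(\Sigma)+R(\Sigma)=\max_{P,Q}\Phi(\Sigma,P,Q),\qquad\Phi=\operatorname{tr}(A^\top PA\Sigma)+\operatorname{tr}(Q\Sigma^{-1}).$$
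Here $P$ and $Q$ are nonnegative diagonal matrices, $P$ has trace $1$, and each epoch block $Q_j$ of $Q$ has trace $1$. The function $\Phi$ is convex in $\Sigma$ and linear in $(P,Q)$, which ranges over a compact convex set. By Sion's minimax theorem, it suffices to show that the infima over $\mathcal B\cap\mathcal M$ and over $\mathcal B$ agree for each fixed $(P,Q)$.

Suppose first that $P$ and $Q$ are any positive diagonal matrices, and let $G=A^\top PA$. Each column of $A^{-1}$ has one positive entry and at most one other nonzero entry, which is negative. Hence $G^{-1}=A^{-1}P^{-1}A^{-\top}\in\mathcal M$. The inverse of the epoch block $G_j$ is a Schur complement of $G^{-1}$, so it also lies in $\mathcal M$.

On block $j$, the convex function $\Phi$ is minimized at the solution of $\Sigma_jQ_j^{-1}\Sigma_j=G_j^{-1}$, namely
$$\Sigma_j=Q_j^{1/2}\big(Q_j^{-1/2}G_j^{-1}Q_j^{-1/2}\big)^{1/2}Q_j^{1/2}.$$
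This matrix lies in $\mathcal M$ by Lemma 7.

For general $(P,Q)$, any $\Sigma_0\in\mathcal B$ and any $\xi>0$, monotonicity in $(P,Q)$ and the positive case give
$$\inf_{\mathcal B\cap\mathcal M}\Phi(\cdot,P,Q)\le\Phi(\Sigma_0,P+\xi I,Q+\xi I).$$
Letting $\xi\to0$ completes this step.

**Sparsification.** Let $\Sigma\in\mathcal B\cap\mathcal M$, and put $h=\Sigma^{-1}\mathbf 1$, which is entrywise positive by Lemma 7. Comparing entries and using $\Sigma h=\mathbf 1$ shows that
$$\Sigma=\sum_i\frac{e_ie_i^\top}{h_i}+\sum_{i<j}|\Sigma_{ij}|\,h_ih_j\Big(\frac{e_i}{h_i}-\frac{e_j}{h_j}\Big)\Big(\frac{e_i}{h_i}-\frac{e_j}{h_j}\Big)^\top.$$

Apply Lemma 11 to this decomposition with $D=\lceil16/\eta^2\rceil$. Take the retained, reweighted vectors as the columns of $B$. Each column has at most two nonzero entries, so $B$ has at most $2Dn$ in total. The new covariance lies in $\mathcal B\cap\mathcal M$, so Lemma 7 gives the privacy claim.

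Sparsification does not increase $R$. It increases $\sqrt V$ by a factor of at most $\frac{\sqrt D+1}{\sqrt D-1}\le1+\frac{2\eta}3$. Choosing $\Sigma$ sufficiently close to the infimum of $\sqrt{VR}$ proves both error bounds. ∎
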